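# A Counting Proof of FDR Control for Adaptively Fused Contamination Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Benchmarks for large language models (LLMs) often contain training data, which should be removed before evaluation. Zhang et al. (2026) proposed FTD for this purpose. It fuses several detectors with learned weights, and their main theorem asserts that its false discovery rate (FDR) is at most $\alpha$. That theorem is false as printed, for every sample size, even when all p-values are independent. We give a short proof of the large-sample statement that their argument is designed to establish. The weights are ratios of integer counts, so they take only polynomially many values, and one exponential-moment bound covers them all. The proof needs neither convergence of the weights nor a cited FDR theorem, and it gives an explicit finite-sample error. Under the assumptions used in the original proof, with a nonvanishing share of clean data, we obtain $\mathrm{FDR}\le\alpha$ for all large sample sizes. The same count proves a corrected power guarantee.

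## 1 Introduction

The scores of large language models are hard to interpret when test items occur in the training corpus. Training data detectors (Shi et al., 2024) try to find such items, but some contaminated items survive any practical filter. The false discovery rate measures their expected share of the retained benchmark.

To control this share, Zhang et al. (2026) introduced FTD. It runs the Benjamini–Hochberg (BH) procedure on each of $K$ detectors and weights the detectors by their rejection counts. It then runs BH on a weighted Cauchy combination of their p-values. Theorem 1 of that paper states that $\mathrm{FDR}\le\alpha$.

However, the weights depend on the p-values that they combine. The original proof treats this dependence in four steps:

1. It cites a limit theorem for BH rejection counts.
2. It deduces that the weights converge.
3. It applies Slutsky's theorem to one aggregated statistic.
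4. It cites an asymptotic FDR theorem for dependent p-values (Storey et al., 2004), without checking that theorem's hypotheses.

Such an argument can give only a large-sample conclusion. In fact, **the unrestricted statement is false, so it cannot be proved at its printed strength** (Section 5). What remains is the large-sample statement, and we ask how directly it can be proved.

Our answer is to count the possible weights. With $n$ samples, the final selection rule is determined by $K+1$ integers between $0$ and $n$. For each fixed rule, the number of false discoveries is a sum of independent indicators. Bounding all $(n+1)^{K+1}$ rules at once costs only the logarithm of their number, and it then does not matter which rule the data choose.

- We prove large-sample FDR control for the unmodified FTD procedure, with an explicit error bound. The proof consists of two one-paragraph lemmas and a short deduction.
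- We prove the claimed power rate by the same count, with a corrected signal condition and no density assumption.
- We give counterexamples showing why the printed statements need correction.

## 2 Related Works

**Data Contamination.** Scores such as Min-K% (Shi et al., 2024) supply evidence about individual samples. Hu et al. (2025) add FDR control to training data detection, and Liu et al. (2026) select a benchmark that is clean for several models at once. FTD is due to Zhang et al. (2026). We know of no proof of its guarantee other than theirs, and of no earlier correction.

**FDR Control.** FTD builds on BH (Benjamini and Hochberg, 1995) and on the Cauchy combination (Liu and Xie, 2020). The latter is known to be inexact at fixed levels under dependence (see Ota, 2026). Du and Zhang (2014) learn a direction for combining two p-values and prove that it is consistent, which resembles the original analysis of FTD. The closest precedent for our type of conclusion is AutoMS (Zhang et al., 2022). It picks the detector with the most discoveries and bounds the resulting false discovery proportion in finite samples. Bai and Jin (2024) observe that such greedy choices can violate FDR control, and restore exact control by changing the procedure.

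Our tools are standard. Scott et al. (2009) use a union bound to estimate the FDR uniformly over a countable class of rules. Bounding an expected maximum by exponential moments is a textbook device (Boucheron et al., 2013). Our contribution is to notice that the weights of FTD already lie in a small finite class, so these tools replace the whole limiting argument.

## 3 Problem Definitions

The indices $[n]=\{1,\dots,n\}$ are split into a contaminated set $\mathcal D_{\rm con}$ of size $n_0=\pi_0n$ and a clean set $\mathcal D_{\rm clean}$ of size $n_1=\pi_1n$. Sample $i$ has a vector of p-values $p_i=(p_i^{(1)},\dots,p_i^{(K)})\in(0,1)^K$. Small values are evidence that it is clean. For a selected set $\hat{\mathcal S}$, define

$$
\mathrm{FDP}=\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm con}|}{|\hat{\mathcal S}|\vee1},\qquad
\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad
\mathrm{Power}=\mathbb E\left[\frac{|\hat{\mathcal S}\cap\mathcal D_{\rm clean}|}{n_1\vee1}\right].
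$$

We use two assumptions.

- **(A1)** The vectors $p_i$, $i\in\mathcal D_{\rm con}$, are independent, and each of their coordinates is uniform on $(0,1)$.
- **(A2)** For each $i\in\mathcal D_{\rm con}$, the $K$ coordinates of $p_i$ are independent.

Both come from Appendix A of Zhang et al. (2026). Its BH-limit lemma models the samples as i.i.d. draws from a mixture with uniform null p-values. Its proof of Lemma 3 treats the Cauchy transforms of one sample's p-values as independent. Neither assumption restricts the clean samples.

We regard the labels as fixed. For the mixture model, condition on the labels and average; our finite-sample FDR bounds are affine in $\pi_0$, so they keep their form. All limits are taken as $n\to\infty$, with $K$ and $\alpha\in(0,1)$ fixed.

## 4 Methods

We first record three properties of BH, then describe FTD, and then state the guarantees.

### 4.1 The BH Procedure

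Given $x_1,\dots,x_n\in(0,1)$, let $r$ be the largest $j\in\{0,\dots,n\}$ such that at least $j$ of the values are at most $\alpha j/n$. BH rejects the values that are at most the threshold $\alpha r/n$.

- **(B1)** If at least $nt/\alpha$ values are at most $t$, then the threshold is at least $t$. Indeed, their number $j$ satisfies $t\le\alpha j/n$, so $j\le r$.
- **(B2)** Exactly $r$ values are rejected. At least $r$ are, and the argument for (B1) with $t=\alpha r/n$ shows that at most $r$ are.
- **(B3)** Raising a value cannot increase $r$. Moving a rejected value within $(0,\alpha r/n]$ leaves $r$ unchanged, because it changes none of the counts for $j\ge r$.

### 4.2 FTD

For a probability vector $w\in\mathbb R^K$, define $q_i(w)\in(0,1)$ by

$$
\cot\big(\pi q_i(w)\big)=\sum_{k=1}^K w_k\cot\big(\pi p_i^{(k)}\big). \tag{1}
$$

In this notation, the procedure of Zhang et al. (2026) is as follows.

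**Stage 1: Weights.** Let $R_k$ be the BH rejection count of detector $k$, and let $N=\sum_kR_k$. Set $\hat w_k=R_k/N$. If $N=0$, use any fixed default weights.

**Stage 2: Aggregation.** Compute $q_i(\hat w)$ for each $i$.

**Stage 3: Selection.** Apply BH to these values. With $R$ its rejection count, return $\hat{\mathcal S}=\{i:q_i(\hat w)\le\alpha R/n\}$.

The source prints a strict inequality in the last step, whereas we use the usual BH rule. The two differ only when a value equals the threshold. This has probability zero in all the examples of Section 5.

### 4.3 Theoretical Guarantee

Since $(R_1,\dots,R_K)\in\{0,\dots,n\}^K$, the vector $\hat w$ lies in a deterministic set $\mathcal W$ with

$$
|\mathcal W|\le(n+1)^K. \tag{2}
$$

Put $\kappa=1$ if (A2) holds, and $\kappa=K$ otherwise. Write

$$
a=\kappa\pi_0\alpha,\qquad L=(K+1)\log(n+1),\qquad V(w,t)=\#\{i\in\mathcal D_{\rm con}:q_i(w)\le t\}.
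$$

The first lemma collects known facts about fixed weights. The second controls all selection rules at once.

**Lemma 1** (Fixed weights). *For every probability vector $w$,*

$$
\min_kp_i^{(k)}\le q_i(w)\le\max_kp_i^{(k)}.
$$

*Under (A1), $\mathbb P(q_i(w)\le t)\le\kappa t$ for fixed $w$, $t\in(0,1)$ and $i\in\mathcal D_{\rm con}$. If (A2) also holds, this probability equals $t$.*

**Lemma 2** (All rules at once). *Assume (A1). For an integer $m$ with $L\le m\le n$, let*

$$
M_m=\max_{w\in\mathcal W}\ \max_{r\in\{m,\dots,n\}}\frac{V(w,\alpha r/n)}{r}.
$$

*Then $\mathbb E M_m\le a+(1+a)\sqrt{L/m}$.*

The lemmas are proved in Appendix A, and the next two theorems in Appendix B.

**Theorem 1** (FDR Control of FTD). *Assume (A1). For every integer $m$ with $L\le m\le n$,*

$$
\mathrm{FDR}\le a+(1+a)\sqrt{L/m}+\mathbb P(0<R<m). \tag{3}
$$

*Hence $\mathrm{FDR}\le\kappa\pi_0\alpha+o(1)$ whenever $R/\log n\to\infty$ in probability. If in addition (A2) holds and $\limsup\pi_0<1$, then*

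$$
\mathrm{FDR}\le\alpha\quad\text{for all sufficiently large }n.
$$

**Remark 1.** The original proof ends by invoking Theorem 4 of Storey et al. (2004). For BH, that theorem requires the empirical distribution function of the tested p-values to have a limit $G$, with $G(t)>t/\alpha$ for some $t>0$. By (B1), this forces $R\ge nt/\alpha$ eventually. Theorem 1 needs no limiting distribution, and asks only that $R$ grow faster than $\log n$.

**Theorem 2** (Power of FTD). *Assume (A1), (A2) and $n_1\ge1$. Suppose that $\mathbb P(p_i^{(k)}\le c)\ge1-\delta$ for all clean $i$ and all $k$, where*

$$
0<c<c^*:=\frac{\alpha\pi_1}{1-\alpha\pi_0}.
$$

*Then $g:=\pi_1+\pi_0c-c/\alpha$ is positive, and*

$$
\mathrm{Power}\ge1-\frac{2K\delta}{g}-(n+1)^Ke^{-ng^2/2}. \tag{4}
$$

If $g$ stays bounded away from zero and $\delta=o(\sqrt{\log n/n})$, then (4) implies the rate $1-C\sqrt{\log n/n}$ of the source's Theorem 2. That theorem allows any constant $c$, but its conclusion can fail for every $c>c^*$ (Section 5.3).

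The original proof also assumes, when it derives convergence of the weights, that $N/n$ has a positive limit. One could take this to be its only intended growth condition. The following supplement covers that reading too. It is proved in Appendix C and is not used for Theorems 1 and 2.

**Theorem 3** (Growth of the detector counts suffices). *Assume (A1) and (A2), and suppose that the contaminated vectors are jointly independent of the clean ones. If $(R+N)/\log n\to\infty$ in probability, then $\mathrm{FDR}\le\pi_0\alpha+o(1)$. If also $\limsup\pi_0<1$, then $\mathrm{FDR}\le\alpha$ for all sufficiently large $n$.*

## 5 Counterexamples

In each example the samples are independent and the null p-values are exactly uniform. To realize an example in the source's setting, use its p-values as the scores and take uniform reference distributions.

### 5.1 The Printed FDR Bound Fails for Every $n$

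Let all $nK$ p-values be independent and uniform. BH applied to independent uniform variables rejects something with probability exactly $\alpha$ (Simes, 1986). So exactly one detector rejects something with probability $K\alpha(1-\alpha)^{K-1}$. That detector then receives weight one, and FTD returns its nonempty rejection set. By symmetry among the samples,

$$
\mathrm{FDR}=\pi_0\,\mathbb P(R>0)\ge\pi_0K\alpha(1-\alpha)^{K-1}.
$$

For $K=2$ and $\pi_0=1$, this exceeds $\alpha$ for every $n$ and every $\alpha<1/2$. For $K=6$, $\alpha=0.15$ and $\pi_0=1/2$, it exceeds $0.199$. Thus the growth conditions in Theorems 1 and 3 cannot simply be dropped.

### 5.2 Dependent Detectors Break the Limiting Bound

Take $K=2$, fix $\pi_0\in(0,1)$, and suppose that $h:=\alpha\pi_1\le1/4$. Let the clean vectors be uniform on $(0,h)^2$. For contaminated $i$, draw $U_i$ uniformly from $(0,1)$ and set

$$
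p_i=\begin{cases}(U_i,\,2h-U_i),&U_i<2h,\\ (U_i,\,U_i),&U_i\ge2h.\end{cases}
$$

Both coordinates are uniform. This is the classical reflected-tail coupling (cf. Rüschendorf, 1982).

There are $nh/\alpha$ clean samples. By (B1) and Lemma 1, all three BH thresholds are therefore at least $h$. In particular, every clean sample is selected, and both $R$ and $N$ grow linearly.

Let $\tau_k=\alpha R_k/n$. By (B2) and the Glivenko–Cantelli theorem, $\tau_k/\alpha=\pi_1+\pi_0\tau_k+o_P(1)$. Both $\tau_k$ thus tend to $c^*$, and $\hat w\to(\frac12,\frac12)$ in probability.

The function $\cot(\pi x)$ is strictly convex on $(0,\frac12)$. Hence $q_i(\frac12,\frac12)<h$ almost surely on $\{U_i<2h\}$. By continuity in $w$, we get $\mathbb P(U_i<2h,\ i\notin\hat{\mathcal S})\to0$, and this probability is the same for all contaminated $i$. So at least $2h\pi_0n-o_P(n)$ contaminated samples are selected, which gives

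$$
\liminf\mathrm{FDR}\ge\frac{2h\pi_0}{2h\pi_0+\pi_1}=\frac{2\pi_0\alpha}{1+2\pi_0\alpha}.
$$

For $\alpha=0.15$ and $\pi_0=0.8$, this is $6/31>0.19$. Letting $\alpha\to0$ also shows that, for $K=2$ without (A2), the factor $\kappa=2$ cannot be replaced by a smaller constant.

### 5.3 The Printed Power Bound Fails for $c>c^*$

Take $K=1$, fix $\pi_0\in(0,1)$ and $c\in(c^*,1]$, and let the clean p-values be uniform on $(0,c)$. The source's hypotheses hold with $\delta=0$ and density bound $1/c$. By (B2) and Glivenko–Cantelli,

$$
R/n\le\alpha(\pi_0+\pi_1/c)\,R/n+o_P(1).
$$

The coefficient on the right is less than one because $c>c^*$. Hence $R/n\to0$ in probability, and the power tends to zero.

## 6 Conclusion

FTD chooses among only polynomially many selection rules. Bounding them together proves its large-sample FDR guarantee without studying how the weights behave. The same observation gives the power guarantee.

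## 7 Limitations

We prove corrected statements, since the printed ones are false. Detectors computed from the same model outputs are unlikely to satisfy (A2), and without it our limiting bound is only $K\pi_0\alpha$. Like the source's theory, ours assumes exact null distributions, so it does not cover p-values estimated from a shared finite reference set. The error in (3) can be substantial at ordinary benchmark sizes. We do not treat the boundary case $c=c^*$. Our counterexamples concern the theorems and do not dispute the reported experiments.

## A Appendix A

**Proof of Lemma 1.** The function $\cot(\pi x)$ is strictly decreasing on $(0,1)$, and the right side of (1) is a convex combination. This gives the bounds on $q_i(w)$. Under (A1), the lower bound gives $\mathbb P(q_i(w)\le t)\le Kt$. Under (A2), the variables $\cot(\pi p_i^{(k)})$ are independent standard Cauchy variables. Their weighted sum has characteristic function $\prod_ke^{-w_k|\xi|}=e^{-|\xi|}$, so it is standard Cauchy too. Hence $q_i(w)$ is uniform. $\square$

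**Proof of Lemma 2.** Let $\lambda=\sqrt{L/m}\le1$. Fix a pair $(w,r)$ in the maximum, and put $\mu=\lambda m/r\le\lambda$. By (A1) and Lemma 1, $V=V(w,\alpha r/n)$ is a sum of independent indicators with $\mathbb EV\le ar$. The inequalities $1+x\le e^x$ and $e^\mu-1\le\mu(1+\lambda)$ give

$$
\mathbb E\,e^{\lambda mV/r}=\mathbb E\,e^{\mu V}\le e^{(e^\mu-1)ar}\le e^{\lambda ma(1+\lambda)}.
$$

By (2), there are at most $e^L$ pairs. Apply Jensen's inequality and bound the maximum of the exponentials by their sum:

$$
e^{\lambda m\,\mathbb EM_m}\le\mathbb E\,e^{\lambda mM_m}\le e^{L+\lambda ma(1+\lambda)}.
$$

Since $L=\lambda^2m$, taking logarithms gives $\mathbb EM_m\le\lambda+a(1+\lambda)$. $\square$

## B Appendix B

**Proof of Theorem 1.** If $R\ge m$, then (B2) and $\hat w\in\mathcal W$ give

$$
\mathrm{FDP}=\frac{V(\hat w,\alpha R/n)}{R}\le M_m.
$$

Otherwise $\mathrm{FDP}\le\mathbf 1\{0<R<m\}$. Taking expectations and using Lemma 2 proves (3).

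For the limit, take $m=\lceil CL\rceil$ with $C\ge1$, let $n\to\infty$, and then let $C\to\infty$. Under (A2) and $\limsup\pi_0<1$, the $o(1)$ term is eventually smaller than $(1-\pi_0)\alpha$, so $\mathrm{FDR}\le\alpha$. $\square$

**Proof of Theorem 2.** The condition $c<c^*$ is equivalent to $g>0$. Also $g\le\pi_1\le1$.

Hoeffding's (1963) inequality says that a sum of at most $n$ independent indicators falls more than $x$ below its mean with probability at most $e^{-2x^2/n}$. Apply it to $V(w,c)$, which has mean $n_0c$, for each $w\in\mathcal W$. By (2), the event

$$
H=\{V(\hat w,c)\ge n_0c-ng/2\}
$$

fails with probability at most $(n+1)^Ke^{-ng^2/2}$.

Let $B$ count the clean samples with some p-value above $c$, so that $\mathbb EB\le K\delta n_1$. By Lemma 1, every other clean sample has $q_i(\hat w)\le c$. We claim that on $H$, at most $2B/g$ clean samples are missed.

If $B>ng/2$, this holds because $2B/g>n$. If $B\le ng/2$, the number of aggregated p-values at most $c$ is at least

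$$
n_1+n_0c-ng=nc/\alpha.
$$

By (B1), all of these are selected, so at most $B\le2B/g$ clean samples are missed. This proves the claim. Therefore $1-\mathrm{Power}\le2\,\mathbb EB/(gn_1)+\mathbb P(H^c)$, which gives (4). $\square$

## C Appendix C

The new case in Theorem 3 is that $N$ is large while $R$ is small. A selected contaminated sample then typically owes its selection to one very small p-value, and moving that p-value does not change the weights. This lets us adapt the usual leave-one-out argument for BH (see Ferreira and Zwinderman, 2006).

**Proof of Theorem 3.** Fix $C\ge1$ and put

$$
m=\lceil CL\rceil,\qquad s=\frac{\alpha m}{n},\qquad b=\sqrt n,\qquad\theta=\pi s(b+2),\qquad\gamma=\frac{1+\theta}{1-\theta}.
$$

Then $\theta\to0$. Take $n$ large enough that $m\le n$ and $\theta\le1/2$, which also gives $s<1/2$. Write $q_i=q_i(\hat w)$. We use the elementary bounds

$$
\frac1{\pi t}-1\le\cot(\pi t)\le\frac1{\pi t}\qquad(0<t\le1/2). \tag{5}
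$$

*Step 1: isolate one coordinate.* For contaminated $i$, define

$$
A_i=\{i\in\hat{\mathcal S},\ R\le m,\ N\ge2m\},
$$

$$
E_{ik}=\{p_i^{(k)}\le s,\ \ |\cot(\pi p_i^{(l)})|\le b\text{ for all }l\ne k\}.
$$

For fixed $i$, the events $E_{ik}$ are disjoint, because (5) gives $\cot(\pi s)\ge2(b+2)-1>b$. On $A_i$ we have $q_i\le s$, so some coordinate of $p_i$ is at most $s$ by Lemma 1. A standard Cauchy variable exceeds $b$ in absolute value with probability at most $1/b$. Hence (A2) gives

$$
\mathbb P\Big(A_i\setminus\bigcup_kE_{ik}\Big)\le K^2s/b. \tag{6}
$$

Write $u=p_i^{(k)}$. On $E_{ik}$, (1) and (5) give $|\cot(\pi q_i)-\hat w_k/(\pi u)|\le b+1$. Using (5) again, we obtain on $E_{ik}$, for $0<t\le s$,

$$
q_i\le t\ \Longrightarrow\ u\le\frac{\hat w_kt}{1-\theta},
\qquad\qquad
u\le\frac{\hat w_ks}{1+\theta}\ \Longrightarrow\ q_i\le s. \tag{7}
$$

*Step 2: move that coordinate.* Condition on all p-values except $u$, which remains uniform. Let $I$ be the set of values of $u$ for which $A_i\cap E_{ik}$ occurs. Suppose that $u_0\in I$, and let $w,r,R_k,N$ denote the values of $\hat w,R,R_k,N$ at $u=u_0$. By (7) and $N\ge2m$,

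$$
u_0\le\frac{w_k\alpha r}{n(1-\theta)}\le2w_ks=\frac{2m}{N}\cdot\frac{\alpha R_k}{n}\le\frac{\alpha R_k}{n}. \tag{8}
$$

So detector $k$ rejects sample $i$. By (B3), the weights equal $w$ for all $u\le2w_ks$. In this range only $q_i$ changes among the aggregated p-values, and it increases with $u$. By (B3) again, $R=r$ for $u\le u_0$, and $R\le r$ throughout the range.

Comparing any two points of $I$ at the smaller one shows that $w$ and $r$ do not depend on $u_0$. The first inequality in (8) therefore bounds the conditional expectation of $\mathbf 1_{A_i\cap E_{ik}}/(R\vee1)$ by

$$
\frac{w_k\alpha}{n(1-\theta)}=\frac{\gamma}{m}\cdot\frac{w_ks}{1+\theta}.
$$

For every $u\le w_ks/(1+\theta)$, the event $E_{ik}$ occurs, $R\le r\le m$, and $q_i\le s$ by (7). Averaging over the conditioning, in which an empty $I$ contributes zero on the left, gives

$$
\mathbb E\left[\frac{\mathbf 1_{A_i\cap E_{ik}}}{R\vee1}\right]\le\frac\gamma m\,\mathbb P(E_{ik},\ q_i\le s,\ R\le m). \tag{9}
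$$

*Step 3: sum.* Sum (9) over $k$ and over contaminated $i$. Disjointness, (6) and $V(\hat w,s)/m\le M_m$ give

$$
\mathbb E\big[\mathrm{FDP}\,\mathbf 1\{R\le m,\ N\ge2m\}\big]\le\gamma\,\mathbb E\big[M_m\mathbf 1\{R\le m\}\big]+\frac{K^2m}{\sqrt n}.
$$

On $\{R>m\}$ we have $\mathrm{FDP}\le M_m$, as in Theorem 1. Thus

$$
\mathrm{FDR}\le\gamma\,\mathbb EM_m+\frac{K^2m}{\sqrt n}+\mathbb P(R+N<3m).
$$

As $n\to\infty$, we have $\gamma\to1$, and the last two terms vanish. Lemma 2 gives $\mathbb EM_m\le\pi_0\alpha+2/\sqrt C$. Letting $C\to\infty$ proves $\mathrm{FDR}\le\pi_0\alpha+o(1)$. The final assertion follows as in Theorem 1. $\square$
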